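\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\def\T{\mathbb{T}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Pk{\mathcal{P}(\T^d)}
\def\dk{{\bf d}_1}
\def\dive{{\rm div}}
\def\Cov{{\rm Cov}}
\def\ep{\varepsilon}
\def\se{\mathsf{e}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\title{The dimension of the set of equilibria\\ in mean field game systems with long horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many parameters are needed to single out a solution of a second order mean field game system on the torus $\T^d$, with quadratic Hamiltonian and smooth nonlocal couplings. If $d\leq 3$, finitely many Fourier coefficients of the initial value function are enough, and their number depends neither on the horizon nor on the initial measure. If $d\geq 4$, there are potential games with time dependent, uniformly bounded data whose sets of minimizers contain balls of arbitrarily large dimension. If $d\geq5$, such balls of equilibria also occur in a single time independent game, not required to be potential.
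\end{abstract}

\section{Introduction}

Mean field games (MFG) describe the Nash equilibria of a continuum of players who interact through their distribution. Without monotonicity a game may have many equilibria, and the players then need some common information in order to play the same one. We want to measure this information. How many real numbers must the players agree on at the start, and do they need more of them when the game is longer? We show that the answer depends on the dimension of the state space, and changes between three and four.

The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. On the torus $\T^d=\R^d/(2\pi\Z)^d$, an equilibrium is a solution of
\be\label{MFG}
\left\{\begin{array}{ll}
-\partial_t u-\Delta u+H(x,Du)=f(x,t,m(t)) & {\rm in}\ \T^d\times(t_0,T),\\
\partial_t m-\Delta m-\dive(mD_pH(x,Du))=0 & {\rm in}\ \T^d\times(t_0,T),\\
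m(t_0)=m_0,\quad u(x,T)=g(x,m(T)), &
\end{array}\right.
\ee
where $u$ is the value function of a player and $m(t)$ is the distribution of the population. In this paper the couplings $f,g$ are nonlocal and smooth in space. Examples with several solutions are given in \cite{BaFi,BC,HL}.

Our starting point is an observation of Briani and Cardaliaguet \cite[Proposition 2.1]{BC}: a solution is determined by $m_0$ together with the vector field $Du(\cdot,t_0)$. They use its linear version to study \emph{stable} solutions, those for which the linearized system has only the zero solution. We call \emph{nullity} the dimension of the space of solutions of that system. For a control problem in $\R^n$, the fact that the initial costate determines an extremal bounds the nullity, and the dimension of any family of extremals issued from a point, by $n$ for every horizon. In a MFG the costate is a function, and no such bound follows. Compactness shows that each nullity is finite, but says nothing as $T\to+\infty$.

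\bigskip

Our first result (Theorem \ref{thm:low}) is that a bound exists when $H=|p|^2$ and $d\leq 3$, and for a general class of uniformly convex Hamiltonians when $d=1$. There is an integer $N$, depending only on $H$ and on bounds for the couplings, such that a solution is determined by $m_0$ and by the Fourier coefficients of $u(\cdot,t_0)$ of frequency $0<|k|\leq N$. Moreover $Du(\cdot,t)$ is a Lipschitz function of $m(t)$ and of these coefficients at time $t$, with a constant independent of the horizon. The dimension of the set of equilibria and the nullity are therefore bounded uniformly in $T$ and $m_0$. No monotonicity, smallness or potential structure is assumed.

Our second result (Theorem \ref{thm:high}) is that this fails for $H=|p|^2$ as soon as $d\geq4$, even among the minimizers of a potential game. We build a time dependent running cost, horizons $T_n$ and terminal costs $g_n$, with bounds independent of $n$, for which the minimizers starting from a Dirac mass contain an $n$-dimensional ball. The players thus face an unbounded number of continuous choices, although they interact before the final time through a single moment of $m$. For $d\geq5$ we obtain balls of equilibria of every dimension with one time independent pair $(f,g)$, at the price of the potential structure (Theorem \ref{thm:auto}). We do not settle the case of time independent data in dimension four, nor that of general Hamiltonians in dimensions two and three.

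Quantitative forms of the uniqueness result of \cite{BC} are known for related MFG systems, through Carleman estimates. They give H\"older stability from the two initial conditions \cite{KLL}, and Lipschitz stability when further data are prescribed \cite{Kl,ILY}. These estimates concern a fixed horizon and use whole functions as data. The finite dimensional reductions of \cite{LLS} rest on a special structure of the coefficients. We know of no earlier study of how the dimension of the set of equilibria depends on the horizon.

\bigskip

Several of our tools come from dissipative equations, where determining modes were introduced by Foias and Prodi \cite{FP}. The first result adapts to the forward-backward structure the cone condition and the spatial averaging principle of Mallet-Paret and Sell \cite{MS} (see also \cite{Ze}). The drift is removed by a multiplicative change of unknown, as in \cite{KZ}. In that theory dimension four is already known to be an obstacle \cite{MSS}, and infinite dimensional dynamics has been linked to superexponentially decaying solutions \cite{EKZ,MZ}. The closest precedent for our counterexample is the work of Rowan \cite{Ro}, who builds a smooth incompressible flow on $\T^4$ for which one solution of the advection-diffusion equation decays superexponentially. We borrow his idea of alternating a move of fixed size in the fourth variable with an arbitrarily small move towards a lower mode, chosen with the three-square theorem. In our setting the drift must be a gradient, an unbounded number of solutions must be moved by the same drift, and the density must return exactly to its rest state. The resulting linear degeneracy has then to be turned into a family of global minimizers.

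Section \ref{sec:basic} contains the assumptions and the estimates that are uniform in time. Dimensions $d\leq3$ are treated in section \ref{sec:low}. In section \ref{sec:diff} we build a diffusion on $\T^4$ whose observations in different time windows are exactly uncorrelated, and in section \ref{sec:high} we derive the counterexamples from it. Two elementary lemmas are proved in the Appendix.

\section{Assumptions and basic estimates}\label{sec:basic}

\subsection{Notation and assumptions}

For a distribution $\mu$ of zero mean we set $\|\mu\|_*=\sup\{\langle\mu,\zeta\rangle:\ \zeta\ {\rm smooth},\ \|D\zeta\|_\infty\leq1\}$. The set $\Pk$ of probability measures carries the distance $\dk(m,m')=\|m-m'\|_*$. The derivative $\delta/\delta m$ is that of \cite{CDLL}, except that we do not normalize its additive constant. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2$, and
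$$
\Pi_Nv=\big(\hat v(k)\big)_{k\in\Z^d,\ 0<|k|\leq N}
$$
for the nonconstant low Fourier modes of $v$. For real $v$, this vector lies in a real space of dimension less than $(2N+1)^d$.

\medskip
\noindent{\bf Assumptions.}
\begin{itemize}
\item[(H1)] $H$ is smooth, $D^2_{pp}H\geq C^{-1}I_d$ and $|D^2_{xx}H|+|D^2_{xp}H|^2\leq C(1+|p|)$.
\item[(H2)] $f$ and $g$ are $C^1$ in $m$. For every $k$, the derivatives of order at most $k$ in the space variables of $f$, $g$, $\frac{\delta f}{\delta m}$, $\frac{\delta g}{\delta m}$ are continuous and bounded by a constant $M_k$.
\end{itemize}

In a solution of \eqref{MFG}, $u$ is $C^1$ in time and smooth in space, and $m\in C^0([t_0,T],\Pk)$ is a weak solution. Since $m$ determines $u$, we view the set $\mathcal S(t_0,T,m_0)$ of solutions as a subset of $C^0([t_0,T],\Pk)$. The \emph{nullity} of $(u,m)$ is the dimension of the space of solutions $(v,\mu)$ of
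\be\label{LS}
\left\{\begin{array}{l}
-\partial_tv-\Delta v+D_pH(x,Du)\cdot Dv=\frac{\delta f}{\delta m}(x,t,m)(\mu),\\
\partial_t\mu-\Delta\mu-\dive(\mu D_pH(x,Du))=\dive(mD^2_{pp}H(x,Du)Dv),\\
\mu(t_0)=0,\quad v(x,T)=\frac{\delta g}{\delta m}(x,m(T))(\mu(T)).
\end{array}\right.
\ee

The game is \emph{potential} if $f=\frac{\delta F}{\delta m}$ and $g=\frac{\delta G}{\delta m}$. For $H=|p|^2$ its potential is
$$
J(m,w)=\int_{t_0}^T\!\int_{\T^d}\frac14\Big|\frac{dw}{dm}\Big|^2dm\,dt+\int_{t_0}^TF(t,m(t))\,dt+G(m(T)),
$$
defined on the pairs such that $\partial_tm-\Delta m+\dive(w)=0$ and $m(t_0)=m_0$. For any $m_0\in\Pk$, $J$ has a minimizer, and every minimizer is of the form $(m,-2mDu)$ for a solution $(u,m)$ of \eqref{MFG}. This is \cite[Proposition 3.1]{BC}, whose proof is unchanged when $F$ depends on time.

\subsection{Estimates independent of the horizon}

The next lemma is standard (compare \cite{CP}).

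\begin{Lemma}\label{lem:apriori}
For every $k$, the $C^k(\T^d)$ norms of $Du(\cdot,t)$ and $\partial_tDu(\cdot,t)$ are bounded by a constant depending only on $k$, $H$ and $(M_j)$.
\end{Lemma}

\begin{proof}
Let $Z$ be the maximum of $\partial^2_{ee}u(x,t)$ over $x$, $t$ and $|e|=1$. By periodicity $\|Du\|_\infty\leq CZ$. If the maximum is reached at time $T$, it is bounded by (H2). Otherwise, differentiating the equation twice, we have at the maximum point
$$
D^2_{pp}H\,D\partial_eu\cdot D\partial_eu+2D_p\partial_eH\cdot D\partial_eu+\partial^2_{ee}H\leq\partial^2_{ee}f .
$$
As $|D\partial_eu|\geq Z$, (H1) gives $Z^2\leq C(1+Z)$. So $Du$ is bounded.

If the space derivatives of $u$ of orders $1,\dots,j$ are bounded, those of order $j$ solve linear parabolic equations with bounded drift and source. The gradient estimate for such equations, on time intervals of length at most one, bounds the derivatives of order $j+1$. The bound on $\partial_tDu$ follows from the equation.
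\end{proof}

\section{Finitely many parameters in dimension at most three}\label{sec:low}

\begin{Theorem}\label{thm:low}
Assume {\rm (H1)}, {\rm (H2)}, and that either $d=1$, or $d\in\{2,3\}$ and $H=|p|^2$. There are $N$ and $C$, depending only on $H$ and $(M_k)$, with the following property. Let $(u_1,m_1)$, $(u_2,m_2)$ be solutions of \eqref{MFG} on any interval $[t_0,T]$, with any initial measures, and let $v=u_1-u_2$, $\mu=m_1-m_2$. Then, for all $t\in[t_0,T]$,
\begin{align}
\|Dv(t)\|_\infty&\leq C\big(|\Pi_Nv(t)|+\|\mu(t)\|_*\big),\label{slave}\\
\|Dv(t)\|_\infty+\|\mu(t)\|_*&\leq Ce^{C(t-t_0)}\big(|\Pi_Nv(t_0)|+\|\mu(t_0)\|_*\big).\label{growth}
\end{align}
The map $(u,m)\mapsto\Pi_Nu(t_0)$ is a homeomorphism of $\mathcal S(t_0,T,m_0)$ onto its image, and every solution has nullity less than $(2N+1)^d$.
\end{Theorem}

The value function need not be a function of $(t,m(t))$, since equilibria are not unique. By \eqref{slave}, its gradient becomes one after a fixed number of variables is added. By \eqref{growth}, two equilibria separate at most exponentially fast.

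The proof rests on a linear estimate, in which $\delta$ stands for a bound on $\|\mu\|_*$.

\begin{Lemma}\label{lem:cone}
Let $d\leq3$ and $C_0>0$. There are $N$ and $C$, depending only on $C_0$, such that the following holds. Let $v$ solve
$$
-\partial_tv-\Delta v+(2D\Phi+c(t))\cdot Dv=r\quad{\rm in}\ \T^d\times[t_0,T],
$$
and let $\delta\geq0$ be a $C^1$ function of time. Assume that $\|Dv(T)\|_{H^3}\leq C_0\delta(T)$ and that, at each time,
$$
\|\Phi\|_{C^9}+\|\partial_t\Phi\|_{C^9}+|c|\leq C_0,\qquad\|r\|_{H^3}\leq C_0\delta,\qquad\delta'\leq C_0(\delta+\|Dv\|_\infty).
$$
Then $\|Dv(t_0)\|_\infty\leq C(|\Pi_Nv(t_0)|+\delta(t_0))$.
\end{Lemma}

\begin{proof}
Subtracting a constant, we assume that $v(t_0)$ has zero mean. Until the last line, $C$ depends only on $C_0$. The function $z=e^{-\Phi}v$ solves
$$
\partial_tz=-\Delta z+c\cdot Dz+Wz-e^{-\Phi}r,\qquad W=-\partial_t\Phi-\Delta\Phi+|D\Phi|^2+c\cdot D\Phi .
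$$
Set $y=(1-\Delta)^{3/2}z$. Then $\|y\|$ is comparable to $\|v\|_{H^3}$, which controls $\|Dv\|_\infty$. If $\bar W(t)$ is the mean of $W$,
$$
\partial_ty=-\Delta y+c\cdot Dy+\bar Wy+By-\tilde r,\qquad\|\tilde r\|\leq C\delta,
$$
where $B=(1-\Delta)^{3/2}(W-\bar W)(1-\Delta)^{-3/2}$. As $W$ is bounded in $C^7$, the Fourier matrix of $B$ satisfies $B_{kk}=0$ and $|B_{kl}|\leq C|k-l|^{-4}$.

Let $\ep\in(0,1)$ and $K,R\geq1$. By Lemma \ref{lem:arith} there are arbitrarily large $\theta\in\N+\frac12$ such that distinct points of the shell $\{k:\ ||k|^2-\theta|\leq K\}$ are at distance larger than $R$. Write $y=y_{\rm in}+y_{\rm out}$, where $y_{\rm in}$ collects the frequencies in the shell. By Schur's test, $B$ has norm at most $C$, and its compression to the shell has norm at most $C/R$.

Let $P$ and $Q$ be the projections on the frequencies $|k|^2<\theta$ and $|k|^2>\theta$. Set
$$
\Xi=Q-\ep^2P,\qquad q=\langle y,\Xi y\rangle-\ep^2\delta^2 .
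$$
The operator $c\cdot D$ is skew-symmetric and commutes with $\Xi$. Hence
$$
\tfrac12q'-(\theta+\bar W)q=\langle(-\Delta-\theta)y,\Xi y\rangle+\langle By,\Xi y\rangle-\langle\tilde r,\Xi y\rangle+\ep^2\delta\big((\theta+\bar W)\delta-\delta'\big).
$$
The first two terms on the right add up to at least
$$
\ep^2\Big(\tfrac12\|y_{\rm in}\|^2+K\|y_{\rm out}\|^2\Big)-\frac CR\|y_{\rm in}\|^2-C\|y_{\rm out}\|\big(\|y_{\rm in}\|+\|y_{\rm out}\|\big).
$$
This is at least $\ep^2\|y\|^2/4$ if $R$ and $K$ are large in terms of $\ep$. The last two terms add up to at least $-C\delta\|y\|+\ep^2(\theta-C)\delta^2$. Therefore $q'\geq2(\theta+\bar W)q$ if $\theta$ is large.

At the final time $\|z\|_{H^4}\leq C(\delta+\|y\|)$, so $\|Qy\|\leq C\theta^{-1/2}(\delta+\|y\|)$, and $q(T)\leq0$ for large $\theta$. The differential inequality then forces $q(t_0)\leq0$.

We now work at time $t_0$ and write $v=e^\Phi Pz+e^\Phi Qz$. We have
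$$
\|e^\Phi Qz\|_{H^3}\leq C\ep(\|v\|_{H^3}+\delta),\qquad\|e^\Phi Pz\|_{H^4}\leq C\theta^{1/2}\|v\|_{H^3}.
$$
So the part of $v$ with frequencies $|k|>N$ has $H^3$ norm at most $C(\ep+\theta^{1/2}/N)\|v\|_{H^3}+C\delta$. We choose $\ep$, then $R,K,\theta$ as above, and finally $N$, so that the factor of $\|v\|_{H^3}$ is at most $1/2$. Since $v$ has zero mean, $\|v\|_{H^3}\leq C_N(|\Pi_Nv|+\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We have $\partial_t\mu-\Delta\mu-\dive(\mu b)=\dive(m_2\tilde b)$, where $b=D_pH(x,Du_1)$ has a bounded gradient and $|\tilde b|\leq C|Dv|$. We test this equation against solutions of $-\partial_t\zeta-\Delta\zeta+b\cdot D\zeta=0$, which satisfy $\|D\zeta(s)\|_\infty\leq e^{C(t-s)}\|D\zeta(t)\|_\infty$ for $s\leq t$. This gives $\|\mu(t)\|_*\leq\delta(t)$, where
$$
\delta'=C(\delta+\|Dv\|_\infty),\qquad\delta(t_0)=\|\mu(t_0)\|_* .
$$
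Next, $-\partial_tv-\Delta v+\beta\cdot Dv=r$, with $\beta=\int_0^1D_pH(x,Du_2+sDv)\,ds$ and $r=f(\cdot,t,m_1)-f(\cdot,t,m_2)$. By (H2), $\|r\|_{H^3}\leq C\delta$ and $\|Dv(T)\|_{H^3}\leq C\delta(T)$.

If $H=|p|^2$, then $\beta=D(u_1+u_2)$. If $d=1$, $\beta$ is the sum of its mean and of a derivative. In both cases $\beta=2D\Phi+c(t)$ with $\Phi$ of zero mean, and Lemma \ref{lem:apriori} gives the bounds required in Lemma \ref{lem:cone}. This proves \eqref{slave} at $t_0$, and at any $t$ by restriction to $[t,T]$.

By the equation for $v$, $|\partial_t\Pi_Nv|\leq C(|\Pi_Nv|+\|Dv\|_\infty+\delta)$. In view of \eqref{slave}, Gronwall's lemma applies to $|\Pi_Nv|+\delta$ and yields \eqref{growth}. The map $m\mapsto\Pi_Nu(t_0)$ is continuous by the comparison principle. By \eqref{growth} it is injective on $\mathcal S(t_0,T,m_0)$, with a Lipschitz inverse.

The same argument applies to a solution $(v,\mu)$ of \eqref{LS}, with $\beta=D_pH(x,Du)$. If $\Pi_Nv(t_0)=0$, then \eqref{growth} gives $\mu=0$, and hence $v=0$. This bounds the nullity.
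\end{proof}

\section{A diffusion with uncorrelated observations}\label{sec:diff}

In this section $d=4$ and $H=|p|^2$. We denote by $\tau$ the translation by $(\pi,0,0,0)$. Our aim is the following statement, which involves no game.

\begin{Proposition}\label{prop:diff}
There are a smooth function $\bar u$ on $\T^4\times[0,+\infty)$, bounded with all its derivatives and vanishing near $t=0$, a smooth function $\sigma$ on $\T^4$, a number $E>0$ and successive disjoint intervals $I_n=[T_n-1,T_n]\subset[1,+\infty)$, such that the solution of
$$
dX_t=-2D\bar u(X_t,t)\,dt+\sqrt2\,dB_t,\qquad X_0=0,
$$
has the following properties.
\begin{itemize}
\item[(i)] The law of $(X_t)_{t\geq1}$ is invariant under $\tau$, and $\sigma\circ\tau=-\sigma$.
\item[(ii)] For $s\in I_i$ and $t\in I_j$, $\E[\sigma(X_s)\sigma(X_t)]$ equals $e^{-E|t-s|}$ if $i=j$, and $0$ if $i\neq j$.
\item[(iii)] For every $n$ there are a smooth map $h:\T^4\to\R^n$ with $h\circ\tau=-h$, and an invertible $n\times n$ matrix $\mathsf G$, such that $\E[\sigma(X_t)h_l(X_{T_n})]=e^{-E(T_j-t)}\mathsf G_{jl}$ for $t\in I_j$ and $j,l\leq n$.
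\end{itemize}
\end{Proposition}

Each window $I_j$ leaves a trace in the law of $X$. We shall keep all these traces at high frequencies, where the later windows do not see them.

\subsection{Paths of densities}

A function on $\T^4$ is called \emph{symmetric} if it is even in each variable and invariant under $\tau$. A \emph{path} is a smooth family $\varrho(t)$ of positive symmetric probability densities. We associate with it
\be\label{madelung}
\bar u=S-\tfrac12\log\varrho,\qquad V=\frac{\Delta\sqrt\varrho}{\sqrt\varrho}-\partial_tS+|DS|^2,\qquad{\rm where}\quad2\,\dive(\varrho DS)=\partial_t\varrho,\quad\int S=0 .
\ee
A direct computation gives
$$
-\partial_t\bar u-\Delta\bar u+|D\bar u|^2=V,\qquad\partial_t\varrho-\Delta\varrho-2\,\dive(\varrho D\bar u)=0 .
$$
Equivalently, $\varphi=e^{-\bar u}$ and $\psi=\varrho/\varphi$ solve $-\partial_t\varphi=\Delta\varphi-V\varphi$ and $\partial_t\psi=\Delta\psi-V\psi$. Let $U(t,s)$ be the propagator of the latter equation. If $X$ has drift $-2D\bar u$ and marginals $\varrho$, then for $s\leq t$
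\be\label{corr}
\E[h_1(X_s)h_2(X_t)]=\langle U(t,s)(h_1\psi(s)),h_2\varphi(t)\rangle .
\ee
The propagator preserves the space $\mathcal H$ of the $\rho\in L^2$ that are even in each variable and satisfy $\rho\circ\tau=-\rho$.

\subsection{Two rest states}

For a smooth even $W$ on $\T^1$, let $\lambda_0(W)<\lambda_1(W)<\cdots$ be the eigenvalues of $-\partial^2+W$ on even functions, and let $\se_a[W]$ be the normalized eigenfunctions, positive at $0$. We have $|\lambda_a(W)-a^2|\leq\|W\|_\infty$. We fix smooth even potentials $W_2,W_3,W_4^0,W_4^1$ such that:
\begin{itemize}
\item $W_2$, $W_3$ and $W_4^0$ have sup norm less than $1/10$, and $\lambda_1(W_4^1)-\lambda_0(W_4^1)>9$;
\item the number $1$ and all the eigenvalues of these four potentials are linearly independent over $\mathbb Q$.
\end{itemize}
The first condition defines an open set, which is nonempty because the gap of a deep well $K(1-\cos x)$ tends to infinity with $K$. The differential of $\lambda_a$ is $\se_a^2$, and these squares are linearly independent by Lemma \ref{lem:prod}. So each nontrivial rational relation holds on a closed set with empty interior, and Baire's theorem gives the second condition.

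For $\iota\in\{0,1\}$, let $A^\iota$ be the operator $-\Delta+W_2(x_2)+W_3(x_3)+W_4^\iota(x_4)$, shifted by a constant so that its lowest eigenvalue is $0$. On functions that are even in each variable, it has the orthonormal eigenbasis
$$
e^\iota_p=\se_{p_1}[0]\otimes\se_{p_2}[W_2]\otimes\se_{p_3}[W_3]\otimes\se_{p_4}[W_4^\iota],\qquad p\in\N^4,
$$
with eigenvalues $E^\iota_p$. We call the label $p$ \emph{odd} if $p_1$ is odd. The $e^\iota_p$ with odd labels form a basis of $\mathcal H$. The constant path $\varrho=(e_0^\iota)^2$ is the \emph{rest state} $\iota$. Along it $\varphi=\psi=e^\iota_0$ and $U(t,s)=e^{-(t-s)A^\iota}$.

By rational independence, a difference $E^\iota_p-E^\iota_q$ determines the four one dimensional differences of which it is the sum. Hence the $E^\iota_p$ are distinct and, taking tensor products in Lemma \ref{lem:prod},
\be\label{indep}
\mbox{for each $\omega\in\R$, the functions $e^\iota_pe^\iota_q$ with $E^\iota_p-E^\iota_q=\omega$ are linearly independent.}
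\ee

By Legendre's theorem, for each $j\geq0$ there is $k^j\in\N^3$ with $|k^j|^2=4j+1$. One of its coordinates is odd, and we put it first. Define the odd labels $p^j=(k^j,1)$ and $q^j=(k^{j+2},0)$. The contribution of the first three variables to a difference of eigenvalues is within $0.4$ of $|k|^2-|k'|^2$. The first gap in the fourth variable is less than $1.2$ for $\iota=0$ and larger than $9$ for $\iota=1$. Thus
\be\label{ladder}
E^1_{q^j}<E^1_{p^j},\qquad E^0_{p^j}<E^0_{p^{j+1}}<E^0_{q^j}.
\ee
So $p^j\to q^j$ is a descent in state $1$ and $q^j\to p^{j+1}$ is a descent in state $0$, while the two together are an ascent.

We say that a nonzero $\rho\in\mathcal H$ has \emph{type} $p$ in state $\iota$ if $p$ is the label of lowest eigenvalue with $\langle\rho,e^\iota_p\rangle\neq0$. In this case suitable multiples of $e^{-tA^\iota}\rho$ converge to $e^\iota_p$ as $t\to+\infty$.

\subsection{Moving the types}

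The first lemma exchanges the rest states and keeps the labels.

\begin{Lemma}\label{lem:exchange}
There is a path on $[0,1]$, equal to the rest state $0$ near $t=0$ and to the rest state $1$ near $t=1$, such that $U(1,0)e^0_p$ has type $p$ in state $1$ for every odd $p$ with $p_4\in\{0,1\}$. The same holds with the two states interchanged.
\end{Lemma}

\begin{proof}
The two densities are products that differ only in their $x_4$ factor. We take any smooth interpolation of this factor that is constant near the endpoints. Then $U$ is a tensor product and it is enough to consider the variable $x=x_4$. Write $\se^\iota_a=\se_a[W_4^\iota]$. Since $\psi$ is a solution, $U(1,0)\se^0_0=\se^1_0$, which settles the case $p_4=0$.

The function $\mu(t)=\varphi(t)U(t,0)\se^0_1$ is even and solves the Kolmogorov equation. It has zero mass, so $U(1,0)\se_1^0$ is orthogonal to $\se^1_0$. Its primitive $M=\int_0^x\mu$ solves $\partial_tM=\partial^2_xM+2\partial_x\bar u\,\partial_xM$ on $(0,\pi)$, with zero boundary values. Let $M^\iota=\int_0^x\se^\iota_0\se^\iota_1$. It is positive on $(0,\pi)$, because $\se_1^\iota$ changes sign exactly once there. As $M(\cdot,0)=M^0$, the maximum principle gives $M(\cdot,1)>0$. Finally $(\se^1_1/\se^1_0)'=-(\lambda_1-\lambda_0)M^1/(\se^1_0)^2<0$, so that
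$$
\langle U(1,0)\se^0_1,\se^1_1\rangle=-2\int_0^\pi M(x,1)\,(\se^1_1/\se^1_0)'\,dx>0 .\qedhere
$$
\end{proof}

The second lemma performs any finite number of descents at once, by an arbitrarily small correction of a rest state. We drop the index $\iota$.

\begin{Lemma}\label{lem:descent}
Let $\alpha^1,\dots,\alpha^n$ be distinct odd labels, and let $\beta^1,\dots,\beta^n$ be odd labels with $E_{\beta^i}<E_{\alpha^i}$. Let $\mathcal U$ be a $C^\infty$ neighborhood of the constant path $e_0^2$ on $[0,1]$. There is $\eta>0$ such that, for any $\rho_1,\dots,\rho_n\in\mathcal H$ with $\|\rho_i-e_{\alpha^i}\|<\eta$, there is a path in $\mathcal U$, equal to $e_0^2$ for $t\notin[\frac14,\frac34]$, for which each $U(1,0)\rho_i$ has type $\beta^i$.
\end{Lemma}

\begin{proof}
Let $\Sigma$ be the finite set of odd labels $q$ with $E_q\leq\max_iE_{\alpha^i}$. We consider the paths
$$
\sqrt\varrho=\frac{e_0+A\zeta}{\|e_0+A\zeta\|},
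$$
where $\zeta\in C^\infty_c(\T^4\times(\frac14,\frac34))$ is small, symmetric, and orthogonal to $e_0$ at each time. We claim that the differential at $\zeta=0$ of $\zeta\mapsto(\langle U(1,0)e_p,e_q\rangle)_{p,q\in\Sigma}$ is onto.

The first variation of $\sqrt\varrho$ is $A\zeta$. From \eqref{madelung} and the identity $\dive(e_0^2DS)=-e_0A(e_0S)$, those of $S$ and $V$ are
$$
\dot S=-\frac{\partial_t\zeta}{e_0}+c(t),\qquad\dot V=\frac{\partial^2_t\zeta-A^2\zeta}{e_0}-c'(t),
$$
for some compactly supported $c$. By Duhamel's formula, the variation of $\langle U(1,0)e_p,e_q\rangle$ is
$$
-e^{-E_q}\int_0^1\!\int\dot V\,e^{-t(E_p-E_q)}e_pe_q ,
$$
to which $c'$ does not contribute. If the claim fails, there are coefficients $c_{pq}$, not all zero, such that
$$
K=\sum_\omega e^{-t\omega}K_\omega,\qquad K_\omega=\frac1{e_0}\sum_{p,q\in\Sigma,\ E_p-E_q=\omega}c_{pq}e_pe_q,
$$
is orthogonal to $(\partial_t^2-A^2)\zeta$ for every $\zeta$ as above. As $K$ is symmetric, $(\partial^2_t-A^2)K\in\R e_0$ for $t\in(\frac14,\frac34)$. Separating the exponentials, we get $(\omega^2-A^2)K_\omega\in\R e_0$.

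If $\omega\neq0$, then $K_\omega$ is orthogonal to $e_0$, since $p\neq q$ in the sum. So, for every $\omega$, either $K_\omega=0$ or $e_0K_\omega$ is a multiple of $e_0e_r$ with $E_r=|\omega|$. The latter is the product associated with one of the pairs $(r,0)$, $(0,r)$ whose difference of eigenvalues is $\omega$. This pair is not in $\Sigma\times\Sigma$, because the label $0$ is not odd. By \eqref{indep} all the $c_{pq}$ vanish, which proves the claim.

Since the $\alpha^i$ are distinct, there is a finite dimensional space of functions $\zeta$ on which the differential of $\zeta\mapsto(\langle U(1,0)e_{\alpha^i},e_q\rangle)_{i\leq n,\,q\in\Sigma}$ is bijective. If $s$ and the $\|\rho_i-e_{\alpha^i}\|$ are small, the implicit function theorem provides a small $\zeta$ in this space such that
$$
\langle U(1,0)\rho_i,e_q\rangle=e^{-E_{\alpha^i}}{\bf 1}_{q=\alpha^i}+s\,{\bf 1}_{q=\beta^i}\qquad\forall i\leq n,\ q\in\Sigma .
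$$
For $s\neq0$, this says that $U(1,0)\rho_i$ has type $\beta^i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diff}]
We build a path on $[1,+\infty)$ by induction, starting with the rest state $0$ on $I_1=[1,2]$. Set $\rho_j(t)=U(t,T_j)e^0_{p^0}$. Assume that the path is defined up to $T_n$ and that, for $j\leq n$, $\rho_j(T_n)$ has type $p^{n-j}$ in state $0$. We append a cycle of nine stages:
\begin{itemize}
\item[1--4.] a rest in state $0$, the exchange of Lemma \ref{lem:exchange}, a rest in state $1$, and a correction from Lemma \ref{lem:descent} for the descents $p^i\to q^i$, $0\leq i<n$;
\item[5--8.] a rest in state $1$, the reverse exchange, a rest in state $0$, and a correction for the descents $q^i\to p^{i+1}$, $0\leq i<n$;
\item[9.] a rest in state $0$ during one unit of time, which is the interval $I_{n+1}$.
\end{itemize}
The descents are allowed by \eqref{ladder}. We choose the neighborhoods $\mathcal U$ so that the corrections change $\bar u$ and $V$ by at most $2^{-n^2}$ in $C^n$.

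Let $\eta$ be given by Lemma \ref{lem:descent} for stage 4. By Lemma \ref{lem:exchange}, if stage 3 is long enough, stages 2 and 3 send a multiple of each $e^0_{p^i}$, $i<n$, within $\eta/2$ of $e^1_{p^i}$. If stage 1 is then long enough, a multiple of each $\rho_j$ is within $\eta$ of $e^1_{p^{n-j}}$ at the start of stage 4. So the correction exists and gives $\rho_j$ the type $q^{n-j}$. Stages 5--8 are chosen in the same way. Then $\rho_j$ has type $p^{n+1-j}$ throughout $I_{n+1}$ for $j\leq n$, and the induction continues. Note that the four rests in stages 1, 3, 5, 7 can be taken longer than any prescribed bounds.

The path consists of rests, of two fixed exchanges and of the corrections. Hence all the derivatives of $\bar u$ are bounded. On $(0,1]$, we let $\varrho$ be the heat kernel issued from $\delta_0$ for $t\leq\frac14$, and then join it smoothly, through positive probability densities, to $(e^0_0)^2$. We define $\bar u$ there by the Kolmogorov equation, fixing the additive function of time so that $\bar u=0$ near $t=0$ and $\bar u=-\log e^0_0$ near $t=1$. The marginals of $X$ are then $\varrho(t)$.

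Set $\sigma=e^0_{p^0}/e^0_0$ and $E=E^0_{p^0}$. Property (i) holds because $\varrho(1)$ and $\bar u(\cdot,t)$, $t\geq1$, are invariant under $\tau$. On each $I_j$ we have $\sigma\varphi=\sigma\psi=e^0_{p^0}$. By \eqref{corr}, the correlation in (ii) is $e^{-E|t-s|}$ if $i=j$. If $i<j$, it is a multiple of $\langle\rho_i(t),e^0_{p^0}\rangle$, which vanishes because $\rho_i(t)$ has type $p^{j-i}$ and $E^0_{p^{j-i}}>E^0_{p^0}$.

For (iii) we take $h_l=\rho_l(T_n)/e^0_0$. Then \eqref{corr} gives the formula with $\mathsf G_{jl}=\langle\rho_j(T_n),\rho_l(T_n)\rangle$. This Gram matrix is invertible, since the $\rho_j(T_n)$ have distinct types.
\end{proof}

\section{Large sets of equilibria in dimension at least four}\label{sec:high}

\subsection{Potential games}

\begin{Theorem}\label{thm:high}
Let $d\geq4$ and $H=|p|^2$. There are a running potential $F(t,m)$, horizons $T_n$ and terminal potentials $G_n(m)$ with the following properties.
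\begin{itemize}
\item[(i)] The couplings $f=\frac{\delta F}{\delta m}$ and $g_n=\frac{\delta G_n}{\delta m}$ satisfy {\rm (H2)} with constants $(M_k)$ independent of $n$. Moreover $\frac{\delta f}{\delta m}$ and $\frac{\delta g_n}{\delta m}$ are Lipschitz continuous, uniformly in $n$.
\item[(ii)] For the game $(F,G_n)$ on $[0,T_n]$ with $m_0=\delta_0$, the set of minimizers of $J$ contains a homeomorphic image of an $n$-dimensional ball, all of whose points have nullity at least $n$.
\end{itemize}
\end{Theorem}

By invariance of domain, no family of fewer than $n$ continuous functionals separates these equilibria. So the failure of Theorem \ref{thm:low} is not due to the choice of Fourier coefficients.

\medskip

We first define $F$. We use the objects of Proposition \ref{prop:diff}, with $V=-\partial_t\bar u-\Delta\bar u+|D\bar u|^2$. If $d>4$, they are viewed as functions of the first four variables, and the other coordinates of $X$ are Brownian motions.

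Let $\mathcal C$ be the operator on $\bigcup_jI_j$ with kernel $\E[\sigma(X_s)\sigma(X_t)]$. By Proposition \ref{prop:diff}(ii) it acts on each $I_j$ separately. Fix a nonzero $\chi\in C^\infty_c(0,1)$ with $\chi\geq0$, and let $\chi_j$ be its translate to $I_j$. Set $\kappa=\chi_j/\mathcal C\chi_j$ on $I_j$ and $\kappa=0$ elsewhere. If $a=\kappa y$, and $b=y/\mathcal C\chi_j$ on $I_j$, then
\be\label{schur}
\int\kappa y^2-\int a\,\mathcal Ca=\frac12\sum_j\iint\chi_j(s)\chi_j(t)e^{-E|t-s|}(b(t)-b(s))^2\,ds\,dt\ \geq0 .
\ee
Taking $y=\mathcal Ca$, we see that $a=\kappa\,\mathcal Ca$ if and only if $a$ is a multiple of $\chi_j$ on each $I_j$. For a constant $K$ to be chosen, we define
$$
F(t,m)=\int V(\cdot,t)\,dm+\kappa(t)\,\Theta\Big(\int\sigma\,dm\Big),\qquad\Theta(y)=-\frac{y^2}2+Ky^4 .
$$

We now fix $n$ and write $T=T_n$ and $I=I_1\cup\dots\cup I_n$. With $h$ as in Proposition \ref{prop:diff}(iii), we look for $G_n$ in the form
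$$
G_n(m)=\int\bar u(\cdot,T)\,dm+\Gamma\Big(\int h\,dm\Big).
$$
Let $J_0$ be the functional $J$ for $\Gamma=0$. For $a\in C^0(I)$, extended by zero, and $\gamma\in\R^n$, set
$$
R=\int_Ia(t)\sigma(X_t)\,dt+\gamma\cdot h(X_T),\qquad\Lambda(a,\gamma)=-\log\E[e^{-R}],\qquad d\P^{a,\gamma}=e^{\Lambda(a,\gamma)-R}\,d\P .
$$
Consider the control problem with running cost $V+a\sigma$ and terminal cost $\bar u(\cdot,T)+\gamma\cdot h$. Since $X_0$ is deterministic, the Hopf--Cole transform and the Feynman--Kac formula show that its value at $(0,0)$ is $\Lambda(a,\gamma)$ and that its optimal process has law $\P^{a,\gamma}$. Hence, for any admissible $(m,w)$, with $y(t)=\int\sigma\,dm(t)$ and $\eta=\int h\,dm(T)$,
\be\label{verif}
J_0(m,w)\geq\Lambda(a,\gamma)-\int ay-\gamma\cdot\eta+\int\kappa\,\Theta(y),
\ee
with equality for the flow of $\P^{a,\gamma}$.

\begin{Lemma}\label{lem:coercive}
One can choose $K$, independently of $n$, so that $J_0(m,w)\geq\int\kappa y^4$ for every admissible $(m,w)$.
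\end{Lemma}

\begin{proof}
Take $a=-\kappa y$ and $\gamma=0$. Note that $\|a\|_\infty\leq\|\kappa\|_\infty\|\sigma\|_\infty$. We expand $s\mapsto-\Lambda(sa,0)$ at $s=0$. The first and third cumulants of $R$ under $\P$ vanish by Proposition \ref{prop:diff}(i), and the second one is $\int a\,\mathcal Ca$. The fourth derivative at $s\in[0,1]$ is the fourth cumulant of $R$ under $\P^{sa,0}$.

Under $\P^{sa,0}$, $X$ is a diffusion whose drift is bounded independently of $n$, by Lemma \ref{lem:apriori}. Its transition densities in unit time are therefore uniformly bounded below. By Doeblin's argument, two bounded variables depending on the path before $t$ and after $t+\ell$ have covariance at most $Ce^{-c\ell}$ times the product of their sup norms. A joint cumulant is a polynomial in the mixed moments that vanishes when the variables split into two independent groups. Splitting $t_1,\dots,t_4$ at their largest gap, we find that the joint cumulant of $\sigma(X_{t_1}),\dots,\sigma(X_{t_4})$ is at most $C\exp(-\frac c3\max|t_i-t_j|)$ in absolute value. As $|a(t_1)\cdots a(t_4)|\leq\frac14\sum_ia(t_i)^4$, we obtain
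$$
-\Lambda(a,0)\leq\frac12\int a\,\mathcal Ca+C_1\int a^4,
$$
with $C_1$ independent of $n$ and $K$. Then \eqref{schur} and \eqref{verif} give $J_0\geq(K-C_1\|\kappa\|^3_\infty)\int\kappa y^4$.
\end{proof}

We fix such a $K$ and set $Y(a,\gamma)(t)=\E^{a,\gamma}[\sigma(X_t)]$ for $t\in I$, and $Z(a,\gamma)=\E^{a,\gamma}[h(X_T)]$. These maps are smooth, and they are odd by symmetry. The solutions of \eqref{MFG} are the flows of the measures $\P^{a,\gamma}$ for which
\be\label{fixed}
a=\kappa\,\Theta'(Y(a,\gamma)),\qquad\gamma=D\Gamma(Z(a,\gamma)).
\ee

\begin{Lemma}\label{lem:LS}
The map $\mathcal G(a,\gamma)=\big(a-\kappa\Theta'(Y(a,\gamma)),\,Z(a,\gamma)\big)$ is a local diffeomorphism of $C^0(I)\times\R^n$ at $0$. If $(a(\eta),\gamma(\eta))=\mathcal G^{-1}(0,\eta)$, then $\gamma(\eta)=O(|\eta|^3)$.
\end{Lemma}

\begin{proof}
We have
$$
d\mathcal G(0)(a,\gamma)=\big(a-\kappa\,\Cov(\sigma(X_\cdot),R),\ -\Cov(h(X_T),R)\big).
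$$
This is a compact perturbation of the identity, so it is enough to prove that it is injective. Let $O_j=\int\chi_j\sigma(X_t)\,dt$. By Proposition \ref{prop:diff}(iii), the matrix $\Cov(O_j,h_l(X_T))$ is a positive multiple of $\mathsf G$, hence invertible.

Let $(a,\gamma)$ be in the kernel. Multiplying the first component by $\mathcal C\chi_j$ and integrating, we get
$$
\int a\,\mathcal C\chi_j=\Cov(O_j,R)=\int a\,\mathcal C\chi_j+\Cov(O_j,\gamma\cdot h(X_T))\qquad\forall j\leq n .
$$
So $\gamma=0$ and $a=\kappa\,\mathcal Ca$. Hence $a=\sum_j\xi_j\chi_j$ and $R=\sum_j\xi_jO_j$, and the second component gives $\xi=0$.

The same computation shows that $d\mathcal G(0)$ maps the vectors $(\sum_j\xi_j\chi_j,0)$ onto $\{0\}\times\R^n$. Therefore $D\gamma(0)=0$. As $\gamma(\cdot)$ is odd and smooth, $\gamma(\eta)=O(|\eta|^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
For small $\eta$, let $(m^\eta,w^\eta)$ be the flow of $\P^{a(\eta),\gamma(\eta)}$ and let $\Psi(\eta)=J_0(m^\eta,w^\eta)$. Then $\Psi(0)=0$, and $\Psi\geq0$ by Lemma \ref{lem:coercive}. By the equality case in \eqref{verif},
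$$
\Psi=\Lambda-\int aY-\gamma\cdot\eta+\int\kappa\,\Theta(Y).
$$
Since $d\Lambda=\int Y\,da+\eta\cdot d\gamma$ and $a=\kappa\Theta'(Y)$, we find $D\Psi=-\gamma$. So $\Psi$ is smooth and $O(|\eta|^4)$.

Let $\vartheta:\R^n\to[0,1]$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. For small $r>0$ we set
$$
\Gamma(\eta)=-\vartheta(\eta/r)\Psi(\eta).
$$
Then $\|D^k\Gamma\|_\infty=O(r^{4-k})$ for $k\leq3$, with constants that depend on $n$. For $|\eta|\leq r$ we have $D\Gamma(\eta)=\gamma(\eta)$. Thus \eqref{fixed} holds, $m^\eta$ is an equilibrium, and $J(m^\eta,w^\eta)=0$.

Let us check that $\min J=0$ when $r$ is small. A minimizer solves \eqref{MFG}, so it corresponds to a solution $(a,\gamma)$ of \eqref{fixed}. As $\min J\leq0$, Lemma \ref{lem:coercive} gives $\int\kappa Y^4\leq\|\Gamma\|_\infty=O(r^4)$. By \eqref{fixed}, $\|a\|_{L^1}+|\gamma|=O(r)$. The density of $\P^{a,\gamma}$ with respect to $\P$ is then $1+O(r)$ uniformly, so that $\|Y\|_\infty$, and hence $\|a\|_\infty$, are $O(r)$. Thus $(a,\gamma)$ lies in the neighborhood where $\mathcal G$ is injective, and equals $(a(\eta),\gamma(\eta))$ for $\eta=Z(a,\gamma)$. Consequently $\min J=(1-\vartheta(\eta/r))\Psi(\eta)\geq0$.

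So the $m^\eta$ with $|\eta|<r$ are minimizers. They depend smoothly on $\eta$ and satisfy $\int h\,dm^\eta(T)=\eta$. They therefore form an embedded ball, and differentiating in $\eta$ gives $n$ linearly independent solutions of \eqref{LS} at each of its points. This proves (ii).

Finally,
$$
f=V+\kappa\,\Theta'\Big(\int\sigma\,dm\Big)\sigma,\qquad g_n=\bar u(\cdot,T_n)+D\Gamma\Big(\int h\,dm\Big)\cdot h .
$$
The first function does not depend on $n$ and has bounded derivatives of all orders. We take $r$ so small that $g_n-\bar u(\cdot,T_n)$ and its first two derivatives in $m$ are at most $2^{-n^2}$ in $C^n$ with respect to the space variables. Since $\bar u(\cdot,T_n)=-\log e_0^0$ for all $n$, this gives (i).
\end{proof}

\subsection{Time independent couplings}

With one more variable, the population can carry its own clock.

\begin{Theorem}\label{thm:auto}
Let $d\geq5$ and $H=|p|^2$. There are time independent couplings $f,g$, satisfying {\rm (H2)} and with Lipschitz continuous derivatives in $m$, a measure $m_0$ and horizons $T_n$, such that $\mathcal S(0,T_n,m_0)$ contains a homeomorphic image of an $n$-dimensional ball for every $n$.
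\end{Theorem}

\begin{proof}
We take $d=5$, since further variables can be left free, and write $x=(x',x_5)$. We first express the data of Theorem \ref{thm:high} as smooth functions along an orbit $c(t)=(\theta(t),s(t))$ of a smooth vector field on $(\R/9\Z)\times[0,1]$.

We assign the nine unit arcs of $\R/9\Z$, in order, to the nine stages of a cycle, and choose smooth nonnegative functions of $\theta$ as follows:
\begin{itemize}
\item $b_0$ equals $1$ near the arcs $2,4,6,8,9$, and vanishes exactly at the midpoints of the arcs $1,3,5,7$;
\item for $i\in\{1,3,5,7\}$, $b_i$ is supported inside the arc $i$ and is positive at its midpoint;
\item $b_2$ is supported inside the arc $2$ and has integral $\log2$.
\end{itemize}
Let $\vartheta_l(s)=\vartheta_0(2^ls)$, $l\geq0$, be cutoff functions with disjoint supports, with $\vartheta_l=1$ near $2^{-l}$. Consider
$$
\theta'=b_0(\theta)+\sum_{l\geq0}\ \sum_{i\in\{1,3,5,7\}}\ep_{l,i}\,\vartheta_l(s)\,b_i(\theta),\qquad s'=-s\,b_2(\theta).
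$$
The orbit starts with $s=1$ at the beginning of the arc $8$, which it crosses during the initial interval $[0,1]$. The variable $s$ is halved once per cycle. Every stage other than stage 2 is thus run at a constant level $s=2^{-l}$, no arc is crossed twice at the same level, and $I_n$ is run at the level $2^{1-n}$.

The time spent in the arc $i$ at level $2^{-l}$ is a continuous decreasing function of $\ep_{l,i}>0$, which tends to infinity as $\ep_{l,i}\to0$. The rests in the proof of Proposition \ref{prop:diff} can be taken arbitrarily long. We may therefore match their durations with parameters $\ep_{l,i}\leq2^{-l^2}$, and the vector field is then smooth.

Apart from the corrections, $V$ and $\kappa$ are the same in every cycle, so they are smooth functions of $\theta$. We add to the function representing $V$ each correction, written in the variable $\theta$ and multiplied by the cutoff $\vartheta_l(s)$ of its level. The initial interval is treated as a correction at level $s=1$, extended smoothly into the arc $7$, which is not visited at this level. The corrections of the $n$-th cycle are at most $2^{-n^2}$ in $C^n$, so the sum is smooth up to $s=0$. We obtain smooth functions with $V(x',t)=\hat V(x',c(t))$ and $\kappa(t)=\hat\kappa(c(t))$. Similarly,
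$$
\hat g(x',c,m)=-\log e^0_0(x')+\sum_{n\geq1}\vartheta_{n-1}(s)\big(g_n(x',m)+\log e^0_0(x')\big)
$$
equals $g_n$ at $c=c(T_n)$. It is smooth in $(x',c)$ and has two derivatives in $m$, with bounds.

Let $c\mapsto z(c)$ be a smooth embedding of the cylinder into the disc $\{|z|<\frac12\}\subset\R^2$, and set
$$
\nu_c(x_5)=\frac1{2\pi}\big(1+z_1(c)\cos x_5+z_2(c)\sin x_5\big).
$$
Formulas \eqref{madelung} require no symmetry. Applied to $\nu_{c(t)}$, they give a value function $u_*(x_5,c(t))$ and a cost $V_*(x_5,c(t))$. The functions $u_*$ and $V_*$ are smooth in $c$, because time derivatives are derivatives along the vector field. We view all these functions of $c$ as functions of $z$, extend them smoothly to $\R^2$, and substitute $z=2\int(\cos x_5,\sin x_5)\,dm$. This defines the time independent couplings
$$
f=\hat V+\hat\kappa\,\Theta'\Big(\int\sigma\,dm\Big)\sigma+V_*,\qquad g=\hat g+u_* .
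$$
Let $(u^\eta,m^\eta)$ be the equilibria on $\T^4\times[0,T_n]$ built in the proof of Theorem \ref{thm:high}. As $H$ separates the variables, the pairs $\big(u^\eta+u_*(\cdot,c(t)),\ m^\eta(t)\otimes\nu_{c(t)}\big)$ solve \eqref{MFG} for $(f,g)$, with $m_0=\delta_0\otimes\nu_{c(0)}$.
\end{proof}

\section{Appendix}

The first lemma is due to Mallet-Paret and Sell \cite{MS}. We recall the argument because it explains the critical dimension: binary quadratic forms leave arbitrarily long gaps in the integers, whereas sums of three squares do not.

\begin{Lemma}\label{lem:arith}
Let $d\leq3$ and $K,R>0$. There are arbitrarily large $\theta\in\N+\frac12$ such that any two distinct $k,l\in\Z^d$ with $|k|^2,|l|^2\in[\theta-K,\theta+K]$ satisfy $|k-l|>R$.
\end{Lemma}

\begin{proof}
It is enough to treat $d=3$. Suppose that $h=l-k$ satisfies $0<|h|\leq R$ and that $||k|^2-|l|^2|\leq2K$. Then $|k\cdot h|\leq K+R^2$, and
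$$
|h|^2|k|^2=(k\cdot h)^2+|k\times h|^2,
$$
where $k\times h$ lies in the rank two lattice $h^\perp\cap\Z^3$. The integers represented by a positive definite integral binary quadratic form have density zero \cite{Be}. As $h$ and $k\cdot h$ take finitely many values, $|k|^2$ lies in a set of density zero that depends only on $K$ and $R$. The complement of this set contains arbitrarily long intervals, arbitrarily far out.
\end{proof}

The case $\omega=0$ of the second lemma is classical in inverse spectral theory.

\begin{Lemma}\label{lem:prod}
Let $W$ be smooth and even on $\T^1$, and let $\omega\in\R$. The products $\se_a[W]\se_b[W]$, over the pairs $(a,b)$ with $\lambda_a(W)-\lambda_b(W)=\omega$, are linearly independent.
\end{Lemma}

\begin{proof}
Let $\sum c_{ab}\se_a\se_b=0$ be a finite relation between these products. The function $K(x,y)=\sum c_{ab}\se_a(x)\se_b(y)$ solves on $\R^2$ the wave equation
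$$
\partial^2_xK-\partial^2_yK=(W(x)-W(y)-\omega)K .
$$
It vanishes on the characteristic $y=x$ and, by evenness, on the characteristic $y=-x$. In the coordinates $\xi=x+y$, $\xi'=x-y$, we therefore have $K(\xi,\xi')=\int_0^\xi\int_0^{\xi'}\tilde WK$ for a bounded function $\tilde W$. Iterating this identity gives $K=0$. Since the $\se_a\otimes\se_b$ are orthonormal, all the $c_{ab}$ vanish.
\end{proof}

\end{document}
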